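# LOCAL $\epsilon$-SUPPORTS AND BUMP FUNCTIONS WITH A NULL SET OF SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ekeland and Lebourg showed that, on a Banach space with a Fréchet-differentiable bump function, lower semicontinuous functions are densely $\epsilon$-supported and continuous convex functions are generically Fréchet-differentiable. We reach these conclusions from a much weaker hypothesis. Let $\Psi$ be continuous, equal to $1$ at the origin and to $0$ outside the unit ball. It suffices that, for a single $\epsilon<1$, the function $\Psi$ be locally $\epsilon$-supported outside a Haar null set, and that none of its lower Dini derivatives be $-\infty$ on that set. No Lipschitz condition is needed, the bound $1$ is best possible, and the Dini condition cannot be omitted. A version for symmetric second differences, with the bound $1/2$, contains a theorem of Ives. We deduce a criterion for the generic differentiability of a single convex function on an arbitrary Banach space. We also prove that a space with a continuous strongly subdifferentiable bump function is an Asplund space, which was known for strongly subdifferentiable norms.

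## 1. Local $\epsilon$-supports almost everywhere

Throughout, $V\neq\{0\}$ is a real Banach space with dual $V^*$. Open and closed balls are written $B(u,r)$ and $\bar B(u,r)$, and $\partial C$ is the norm boundary of $C$. Following Ekeland and Lebourg [6], a function $F$, finite at $u$, is *locally $\epsilon$-supported* at $u$ if there are $u^*\in V^*$ and $r>0$ with

$$F(u+h)\ge F(u)+\langle u^*,h\rangle-\epsilon\|h\|\qquad\text{for }\|h\|\le r.\tag{1.1}$$

If one $u^*$ serves for all $\epsilon>0$, with $r$ depending on $\epsilon$, then $F$ is *Fréchet-subdifferentiable* at $u$. A *bump* is a nonzero function with bounded support. The space $V$ is *Asplund* if every continuous convex function on an open convex subset is Fréchet-differentiable on a dense $G_\delta$.

Condition (H) of [6] asks for a continuous nonnegative bump which is Fréchet-differentiable wherever it does not vanish. Under (H), lower semicontinuous functions are densely $\epsilon$-supported [6, Theorem 1.2] and $V$ is Asplund [6, Theorem 2.6]. Our purpose is to weaken (H). We shall quote three results.

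* *Ekeland's principle* [5]. Let $J$ be a real function, lower semicontinuous and bounded below on a complete metric space. For every starting point $a$ and every $\theta>0$ there is a point $b$ such that $J(b)+\theta d(a,b)\le J(a)$ and $J+\theta d(\cdot,b)$ attains its minimum at $b$.
* $V$ is Asplund iff all its separable closed subspaces have separable duals [11, Chapter 2].
* *Fabian's theorem* [7]. On an Asplund space, every lower semicontinuous $F:V\to\mathbb R\cup\{+\infty\}$ is Fréchet-subdifferentiable on a dense subset of $\operatorname{dom}F=\{F<+\infty\}$.

**DEFINITION 1.1.** Let $f$ be continuous on $\bar B(u,r)$. Let $\lambda_r(f,u)\in[0,+\infty]$ be the infimum of the $\epsilon\ge0$ for which $f$ satisfies (1.1) with some $u^*$, and put

$$\sigma_r(f,u)=\sup_{0<\|h\|\le r}\frac{\big(2f(u)-f(u+h)-f(u-h)\big)^+}{2\|h\|}.$$

As $r\downarrow0$ these quantities decrease to limits $\lambda(f,u)$ and $\sigma(f,u)$, the *linear* and the *symmetric defect* of $f$ at $u$.

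Clearly $\sigma_r\le\lambda_r$. The letter $\rho$ will stand for either $\lambda$ or $\sigma$, fixed throughout each argument. Both defects have the following properties.

**(1.2)** $\rho_r(\cdot,u)$ is subadditive and positively homogeneous.

**(1.3)** $\rho(f,u)\le L$ if $f$ is $L$-Lipschitz near $u$, and $\rho(f,u)=0$ if $f$ is Fréchet-differentiable at $u$.

**(1.4)** $\rho(F,u)\le\rho(f,u)$ if $F-f$ has a local minimum at $u$.

**(1.5)** Suppose that $\rho_r(f_j,u_j)\le c$ for all $j$, and that
$$f(u+h)-f(u)\ge\limsup_j\,[f_j(u_j+h)-f_j(u_j)]\qquad\text{for }\|h\|\le r.$$
Then $\rho_r(f,u)\le c$. In particular, $\rho_r(f,\cdot)$ is lower semicontinuous.

Only (1.5) for $\lambda$ needs a comment. Choose $u_j^*$ satisfying (1.1) for $f_j$ at $u_j$, with the constant $c+1/j$. This sequence is pointwise bounded, hence bounded, and any of its weak\* cluster points satisfies (1.1) for $f$ at $u$, with the constant $c$.

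Call $N\subset V$ *null* if there is a Borel probability measure $\mu$, carried by a compact set, for which every translate of $N$ is negligible. The Haar null sets of Christensen [2] are null. By restricting $\mu$ to a small ball, normalizing and translating, we can place its support in any given neighbourhood of the origin.

**DEFINITION 1.2.** Let $\Psi$ be continuous on an open set $\Omega$, let $\epsilon\ge0$, and let $N=\{u\in\Omega\mid\rho(\Psi,u)>\epsilon\}$. We call $\Psi$ *$(\rho,\epsilon)$-admissible* on $\Omega$ if $N$ is null and there are weakly closed sets $C_1,C_2,\dots$ (possibly empty) such that every $u\in N\setminus\bigcup_k\partial C_k$ satisfies

$$\liminf_{t\downarrow0}\frac{\Psi(u+th)-\Psi(u)}{t}>-\infty\qquad\text{for all }h\in V.\tag{1.6}$$

No uniformity in $u$ or $h$ is required in (1.6). Our assumption on the space is:

**(H\*)** *There is a continuous function $\Psi$ on $V$, with $\Psi(0)=1$ and $\Psi=0$ outside the unit ball, which on $\{\Psi>0\}$ is either $(\lambda,\epsilon)$-admissible for some $\epsilon<1$, or $(\sigma,\epsilon)$-admissible for some $\epsilon<1/2$.*

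**THEOREM 1.3.** *If $V$ satisfies* (H\*), *then $V$ is Asplund. Consequently, every lower semicontinuous $F:V\to\mathbb R\cup\{+\infty\}$ is Fréchet-subdifferentiable, and so locally $\epsilon$-supported for all $\epsilon>0$, on a dense subset of $\operatorname{dom}F$.*

After normalization, a bump satisfying (H) is $(\lambda,0)$-admissible with $N=\emptyset$. The theorem of Ives [9] corresponds to $(\sigma,0)$ and $N=\emptyset$. What is new in Theorem 1.3 is the first assertion; the second then follows from Fabian's theorem. The proof rests on a result valid in every Banach space.

**THEOREM 1.4.** *Let $\Psi$ be $(\rho,\epsilon)$-admissible on $\Omega$. Let $F$ be Lipschitz near $u\in\Omega$, and let $F-\Psi$ have a local minimum at $u$. Then, for each $\epsilon'>\epsilon$, every neighbourhood of $u$ contains a point $v$ with $\rho(F,v)\le\epsilon'$.*

A Lipschitz $\Psi$ could simply be averaged against $\mu$. In general the difference quotients of $\Psi$ need not be dominated, so we average Lipschitz envelopes of $\Psi$ instead, and remove the singularities step by step with Baire's theorem. Each step displaces the point under study, which may destroy the pointwise estimates already obtained. The classes defined next are made to withstand such displacements.

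Let $\mathcal L$ be the set of locally Lipschitz real functions defined on open subsets of $V$. Sums are taken on the intersection of the domains. Let $F\in\mathcal L$, let $\mathcal A\subset\mathcal L$, and let $f$ be continuous near $u$. We say that

* $F$ *touches* $f$ at $u$ if $F-f$ has a local minimum at $u$;
* $F$ *reaches* $\mathcal A$ at $u$ if every neighbourhood of $u$ contains a point at which $F$ touches a member of $\mathcal A$;
* $f$ is *reducible* to $\mathcal A$ at $u$ if every $F\in\mathcal L$ which touches $f$ at $u$ reaches $\mathcal A$ at $u$.

The points at which $F$ reaches $\mathcal A$ form a relatively closed subset of its domain.

**DEFINITION 1.5.** For ordinals $\alpha$, define $W_\alpha(\epsilon)$ recursively as the set of $g\in\mathcal L$ such that, at each point $x$ of the domain of $g$, either $\rho(g,x)\le\epsilon$ or $g$ is reducible to $\bigcup_{\beta<\alpha}W_\beta(\epsilon)$. Let $W(\epsilon)$ be the union of these sets. A continuous function is *$\epsilon$-tame* at $u$ if it is reducible at $u$ to $W(\epsilon')$ for every $\epsilon'>\epsilon$.

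The $W_\alpha(\epsilon)$ are increasing subsets of $\mathcal L$, so they eventually stabilize. Hence:

**(1.7)** If $g\in\mathcal L$ and, at each point $x$ of its domain, either $\rho(g,x)\le\epsilon$ or $g$ is reducible to $W(\epsilon)$, then $g\in W(\epsilon)$.

An immediate induction shows that $W(\epsilon)$ increases with $\epsilon$, is invariant under translations of $V$, and satisfies $tW(\epsilon)=W(t\epsilon)$ for $t>0$. Members of $W(\epsilon)$ are trivially $\epsilon$-tame.

**LEMMA 1.6.** (a) *If $F$ reaches $W(\epsilon)$ at $u$, then $u$ lies in the closure of $\{v\mid\rho(F,v)\le\epsilon\}$.*

(b) $W(\epsilon_1)+W(\epsilon_2)\subset W(\epsilon_1+\epsilon_2)$.

**PROOF.** (a) We show by induction on $\alpha$ that $x$ lies in this closure whenever $F$ touches some $g\in W_\alpha(\epsilon)$ at $x$. If $\rho(g,x)\le\epsilon$, use (1.4). Otherwise $F$ touches members of earlier classes at points arbitrarily near $x$, and the induction hypothesis applies.

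(b) Let $g_1\in W_\alpha(\epsilon_1)$ and $g_2\in W_\beta(\epsilon_2)$. We use lexicographic induction on $(\alpha,\beta)$, and check the hypothesis of (1.7) for $g_1+g_2$ at a point $x$. If $\rho(g_i,x)\le\epsilon_i$ for both $i$, use (1.2).

Suppose that $\rho(g_1,x)>\epsilon_1$, and let $F$ touch $g_1+g_2$ at $x$. Then $F-g_2$ touches $g_1$ at $x$. So, at points arbitrarily near $x$, it touches functions $\tilde g_1\in W_{\alpha'}(\epsilon_1)$ with $\alpha'<\alpha$. At these points $F$ touches $\tilde g_1+g_2$, which belongs to $W(\epsilon_1+\epsilon_2)$ by induction. Thus $g_1+g_2$ is reducible to $W(\epsilon_1+\epsilon_2)$ at $x$. The case $\rho(g_2,x)>\epsilon_2$ is the same, with $\beta$ lowered. $\square$

Part (b) will often be used in the following form. Note that $\theta$-Lipschitz functions belong to $W(\theta)$.

**(1.8)** If $g\in W(\theta)$ and $F-g$ reaches $W(\epsilon)$ at $u$, then $F$ reaches $W(\epsilon+\theta)$ at $u$.

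**LEMMA 1.7.** *Let $O$ be open.*

(a) *If $f_i\in\mathcal L$ is $\epsilon_i$-tame on $O$ for $i=1,2$, then $f_1+f_2$ is $(\epsilon_1+\epsilon_2)$-tame on $O$.*

(b) *A uniform limit on $O$ of functions which are $\epsilon$-tame on $O$ is $\epsilon$-tame on $O$.*

**PROOF.** Fix $u\in O$ and $\theta>0$.

(a) Let $F$ touch $f_1+f_2$ at $u$. Then $F-f_2$ touches some $g_1\in W(\epsilon_1+\theta)$ at a point $x_1\in O$, as near $u$ as we wish. Now $F-g_1$ touches $f_2$ at $x_1$, so it touches some $g_2\in W(\epsilon_2+\theta)$ at a point as near $x_1$ as we wish. There $F$ touches $g_1+g_2\in W(\epsilon_1+\epsilon_2+2\theta)$.

(b) Let $f_n\to f$ uniformly, and let $u$ minimize $F-f$ on $\bar B(u,r)\subset O$, with $F\in\mathcal L$. Apply Ekeland's principle to $F-f_n$ on this ball, starting from $u$. The resulting points satisfy $\theta\|v_n-u\|\le2\sup|f-f_n|$, so $v_n\to u$. For large $n$, the function $F+\theta\|\cdot-v_n\|$ touches $f_n$ at $v_n$. By (1.8), $F$ reaches $W(\epsilon+2\theta)$ at $v_n$, and therefore at $u$. $\square$

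**PROPOSITION 1.8.** *Let $f$ be $\Lambda$-Lipschitz on $V$. Let $O$ be open, $Q$ closed and $N$ null. Assume that $f$ is $\epsilon$-tame on $O\setminus Q$, and that $\rho(f,\cdot)\le\epsilon$ on $(O\cap Q)\setminus N$. Then $f$ is $\epsilon$-tame on $O$.*

**PROOF.** Let $B(u,2r)\subset O$ and $U=B(u,r)$. Take $0<\delta<r$ and a measure $\mu$ which shows that $N$ is null, with compact support in $B(0,\delta)$. For Borel sets $A\subset\operatorname{supp}\mu$, put

$$g_A(x)=\int_A f(x+y)\,d\mu(y).$$

This function is $\Lambda\mu(A)$-Lipschitz. It is a uniform limit of Riemann sums $\sum_i\mu(A_i)f(\cdot+y_i)$, where the $A_i$ form a finite partition of $A$ and $y_i\in A_i$. Fix $c>\epsilon$ and $\eta>0$. We claim that

$$g_A|_U\in W\big(c\mu(A)+2\Lambda\eta\big).\tag{1.9}$$

We prove this for $\mu(A)\le n\eta$ by induction on $n$, the case $n=0$ being trivial. To apply (1.7), fix $x\in U$ and set $A'=\{y\in A\mid x+y\notin Q\}$.

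Suppose first that $\mu(A')\le\eta$. For almost every $y\in A\setminus A'$ we have $\rho(f,x+y)<c$. So, for small $s>0$, the Borel set $A''=\{y\in A\mid\rho_s(f,x+y)\le c\}$ satisfies $\mu(A\setminus A'')\le2\eta$. Applying (1.2) and (1.5) to Riemann sums gives $\rho_s(g_{A''},x)\le c\mu(A'')$. Since $g_{A\setminus A''}$ is $2\Lambda\eta$-Lipschitz,

$$\rho(g_A,x)\le c\mu(A)+2\Lambda\eta.$$

Suppose next that $\mu(A')>\eta$. Choose a compact $S\subset A'$ with $\mu(S)>\eta$, and an open neighbourhood $U'$ of $x$ with $U'+S\subset O\setminus Q$. By Lemma 1.7, $g_S$ is $\epsilon\mu(S)$-tame on $U'$. If $F$ touches $g_A$ at $x$, then $F-g_{A\setminus S}$ touches $g_S$ there, and so reaches $W(c\mu(S))$ at $x$. The induction hypothesis applies to $A\setminus S$. By (1.8), $F$ reaches $W(c\mu(A)+2\Lambda\eta)$ at $x$. Thus $g_A$ is reducible to this class at $x$, and (1.9) follows.

Take $A=\operatorname{supp}\mu$. As $c$ and $\eta$ were arbitrary, $g_A$ is $\epsilon$-tame on $U$. Since $|g_A-f|\le\Lambda\delta$, we conclude by letting $\delta\to0$ in Lemma 1.7(b). $\square$

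We now leave the Lipschitz setting.

**PROPOSITION 1.9.** *Let $\Psi$ be continuous on an open set $\Omega$, let $B\subset\Omega$ be an open ball, and let $P$ be closed. Suppose that $\Psi$ is $\epsilon$-tame on $B\setminus P$, and that one of the following holds.*

(a) *There is $s>0$ such that $\bar B(x,s)\subset\Omega$ and $\rho_s(\Psi,x)\le\epsilon$ for all $x\in P\cap B$.*

(b) *We have $\rho(\Psi,\cdot)\le\epsilon$ on $P\cap B$ outside a null set, and there are $v\ne0$ and $r,k,t_0>0$ such that*

$$\Psi(x\pm th)\ge\Psi(x)-kt\qquad\text{for }x\in P\cap B,\ h\in\bar B(v,r),\ 0<t\le t_0.\tag{1.10}$$

(c) *$P\cap B\subset\partial C$ for some weakly closed set $C$.*

*Then $\Psi$ is $\epsilon$-tame on $B$.*

**PROOF.** Let $F$ touch $\Psi$ at $u\in P\cap B$. Choose $M=\bar B(u,R)\subset B$ so small that, on $M$, the function $F$ is $L$-Lipschitz, $\Psi$ has finite oscillation $\omega$, and $F-\Psi$ is minimal at $u$. Adding a constant to $F$, we may assume $F(u)=\Psi(u)$.

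*Case* (c). Take $a_j\to u$ with $a_j\in M\setminus C$. As $C$ is weakly closed, there is a finite sum $q_j=\sum_i\langle e_{ij}^*,\cdot-a_j\rangle^2$, with $e_{ij}^*\in V^*$, which is at least $1$ on $C$. Given $\theta>0$, apply Ekeland's principle to $F-\Psi+q_j$ on $M$, starting from $a_j$. We obtain points $b_j$ with

$$(F-\Psi)(b_j)+q_j(b_j)+\theta\|b_j-a_j\|\le(F-\Psi)(a_j)\to0.$$

The three terms on the left are nonnegative. Hence $b_j\to u$, and for large $j$ we have $b_j\notin C$, so that $b_j\notin P$. The function $F+q_j+\theta\|\cdot-b_j\|$ then touches $\Psi$ at a point where $\Psi$ is $\epsilon$-tame. By (1.2) and (1.3), $-q_j-\theta\|\cdot-b_j\|\in W(\theta)$. By (1.8), $F$ reaches $W(\epsilon+2\theta)$ at $b_j$, and therefore at $u$.

*The envelope.* In case (a), let $\nu$ be the norm of $V$. In case (b), choose $v^*$ with $\langle v^*,v\rangle=1$, and let $\nu$ be the equivalent norm

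$$\nu(y)=\gamma\big(\|y-\langle v^*,y\rangle v\|^2+\langle v^*,y\rangle^2\big)^{1/2},\qquad\gamma=(1+\|v\|^2)^{1/2}.$$

In both cases $\nu\ge\|\cdot\|$. Take $K>\max(L,4\omega/R)$, and in case (b) require also that

$$Kr>k+\|v\|+r.\tag{1.11}$$

Define a Lipschitz function on $V$ by

$$f(z)=\sup_{x\in M}\,[\Psi(x)-K\nu(x-z)].$$

On $M$ we have $\Psi\le f\le F$, so $F$ touches $f$ at $u$. It is therefore enough to prove that $f$ is $\epsilon$-tame on $O=B(u,R/2)$.

*Points where $f$ is not tame.* Suppose that $f$ is not $\epsilon$-tame at $z\in O$. There are then $G\in\mathcal L$ and $0<\theta<1$ such that $G$ touches $f$ at $z$ but does not reach $W(\epsilon+3\theta)$ at $z$. Let $z$ minimize $G-f$ on $\bar B(z,\delta)$. On $\bar B(z,\delta)\times M$, with the sum metric, consider

$$J(w,x)=G(w)-\Psi(x)+K\nu(x-w).$$

Its infimum is $G(z)-f(z)$, and it is approached along a sequence $(z,a_j)$. Starting from these points, Ekeland's principle gives $(w_j,x_j)$ such that

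$$w_j\to z,\qquad\Psi(x_j)-K\nu(x_j-w_j)\to f(z),\tag{1.12}$$

$$J(w,x)\ge J(w_j,x_j)-\theta\|w-w_j\|-\theta\|x-x_j\|.\tag{1.13}$$

Since $f(z)\ge\Psi(z)$, we have $\limsup\|x_j-w_j\|\le\omega/K<R/4$. So $x_j\in B(u,3R/4)$ and $w_j\in B(z,\delta)$ for large $j$.

Put $(w,x)=(w_j+h,x_j+h)$ in (1.13). This shows that $G+2\theta\|\cdot-w_j\|$ touches $\Psi(\cdot+x_j-w_j)$ at $w_j$. If $x_j\notin P$, it follows that $G$ reaches $W(\epsilon+3\theta)$ at $w_j$. By the choice of $G$, this happens for only finitely many $j$. Discarding finitely many terms, we may assume that $x_j\in P\cap B(u,3R/4)$ for all $j$.

*Case* (a). For $\|h\|\le\min(s,R/4)$ we have

$$f(w_j+h)\ge\Psi(x_j+h)-K\nu(x_j-w_j).$$

With (1.12), this gives $f(z+h)-f(z)\ge\limsup_j[\Psi(x_j+h)-\Psi(x_j)]$. By (1.5), $\rho(f,z)\le\epsilon$. Thus at each point of $O$, either $f$ is $\epsilon$-tame or its defect is at most $\epsilon$. By (1.7), $f|_O\in W(\epsilon')$ for every $\epsilon'>\epsilon$. Hence $f$ is $\epsilon$-tame on $O$.

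*Case* (b). We show that $y=x_j-w_j$ is zero. If it is not, choose $e=\pm1$ with $e\langle v^*,y\rangle\le0$, and put $h=ev-ry/\|y\|$. Then $eh\in\bar B(v,r)$. For small $t>0$, the choice of $e$ gives

$$\nu(y+th)^2\le\big(1-rt/\|y\|\big)^2\nu(y)^2+\gamma^2t^2,$$

whence $\nu(y+th)\le\nu(y)-rt+O(t^2)$. Use (1.10), and (1.13) with $(w,x)=(w_j,x_j+th)$:

$$-kt\le\Psi(x_j+th)-\Psi(x_j)\le-Krt+(\|v\|+r)t+O(t^2).$$

This contradicts (1.11). So $x_j=w_j$, and by (1.12) the point $z$ belongs to the closed set

$$Q=\{x\in P\cap M\mid f(x)=\Psi(x)\}.$$

We have proved that $f$ is $\epsilon$-tame on $O\setminus Q$. At each point of $O\cap Q$, the function $f$ touches $\Psi$. By (1.4), $\rho(f,\cdot)\le\epsilon$ on $O\cap Q$ outside a null set. Proposition 1.8 now applies. $\square$

**PROOF OF THEOREM 1.4.** By Lemma 1.6(a), it suffices to show that $\Psi$ is $c$-tame on $\Omega$ for every $c>\epsilon$. Suppose that this fails for some $c$ at $u_0\in\Omega$, and let $P$ be the closure of the set of points of $\Omega$ where $\Psi$ is not $c$-tame. Choose $R$ with $B(u_0,2R)\subset\Omega$. The space

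$$\big(P\cap B(u_0,R)\big)\times B(0,1)$$

is nonempty and completely metrizable. By admissibility, it is covered by its subsets

$$\begin{aligned}
X_k&=\{(x,h)\mid\rho_{R/k}(\Psi,x)\le c\},\\
Y_k&=\{(x,h)\mid\Psi(x\pm th)\ge\Psi(x)-kt\ \text{ for }0<t\le R/k\},\\
Z_k&=\{(x,h)\mid x\in\partial C_k\},\qquad k=1,2,\dots
\end{aligned}$$

These are relatively closed, by (1.5) and the continuity of $\Psi$. By Baire's theorem, one of them contains a product $(P\cap B)\times\bar B(v,r)$, where $v\ne0$, $r>0$, and $B\subset B(u_0,R)$ is an open ball centered at a point of $P$.

The three possibilities are cases (a), (b) and (c) of Proposition 1.9, with $c$ in place of $\epsilon$. Hence $\Psi$ is $c$-tame on $B$. This is impossible, because the center of $B$ lies in $P$. $\square$

To use Theorem 1.4 we need a test function whose defect is large everywhere. The next lemma is a quantitative form of the rough norms of Leach and Whitfield [10]; compare [4], [11].

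**LEMMA 1.10.** *Assume that $V$ is not Asplund, and let $0<\tau<1$. There is a $1$-Lipschitz sublinear function $p$ on $V$ such that $\lambda(-p,u)\ge\tau$ and $\sigma(-p,u)\ge\tau/2$ for all $u$.*

**PROOF.** Let $E$ be a separable closed subspace with nonseparable dual. Call a subset of $E^*$ small if countably many closed balls of radius $\tau$ cover it. The unit ball of $E^*$ is not small, by Riesz's lemma applied to the closed span of the centers.

In the weak\* topology this ball is compact and metrizable, so the union of its small relatively open subsets is small. The complement $D_0$ of that union is nonempty and weak\* compact, and none of its nonempty relatively open subsets is small.

By the Hahn–Banach theorem and Zorn's lemma, the unit ball of $V^*$ has a minimal weak\* compact subset $D$ whose image under restriction to $E$ is $D_0$. By minimality, the image of a nonempty relatively open subset of $D$ contains a nonempty relatively open subset of $D_0$. Put

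$$p(u)=\max_{x^*\in D}\langle x^*,u\rangle,\qquad T(u,\eta)=\{x^*\in D\mid\langle x^*,u\rangle>p(u)-\eta\}.$$

Then no $T(u,\eta)$, with $\eta>0$, lies in a closed ball of radius $\tau$.

Suppose that $-p$ satisfies (1.1) at $u$. For $x^*\in T(u,\eta)$ and $\|h\|=r$ we get $\langle x^*+u^*,h\rangle\le\epsilon r+\eta$. Hence $\epsilon+\eta/r>\tau$ for every $\eta>0$, and $\lambda(-p,u)\ge\tau$.

Also, $T(u,\eta)$ contains two points at distance greater than $\tau$. So, for every $r>0$, some $h$ of norm $r$ satisfies $p(u+h)+p(u-h)-2p(u)\ge\tau r-2\eta$. Letting $\eta\to0$ gives $\sigma_r(-p,u)\ge\tau/2$. $\square$

We obtain a maximum principle. Put $\kappa=1$ if $\rho=\lambda$, and $\kappa=2$ if $\rho=\sigma$.

**THEOREM 1.11.** *Assume that $V$ is not Asplund. Let $\Omega$ be bounded and open, and let $\Psi$ be continuous on $\bar\Omega$ and $(\rho,\epsilon)$-admissible on $\Omega$. Then*

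$$\Psi(u)\le\sup_{v\in\partial\Omega}\big[\Psi(v)+\kappa\epsilon\|v-u\|\big]\qquad\text{for all }u\in\Omega.\tag{1.14}$$

**PROOF.** Fix $u\in\Omega$ and $c>\kappa\epsilon$. Choose $\tau<1$ and $\theta>0$ with $c\tau/\kappa>\epsilon+2\theta$, and take $p$ from Lemma 1.10. Let $\varphi$ be a $C^1$ function on $\mathbb R$, bounded above, with $0<\varphi'\le1$ and $\varphi(t)=t$ for $t\le\Psi(u)$. Apply Ekeland's principle on $\bar\Omega$, starting from $u$, to $-cp(\cdot-u)-\varphi\circ\Psi$. Let $v$ be the resulting point.

Suppose that $v\in\Omega$. For a suitable constant $m$, the function

$$F=m-cp(\cdot-u)+\theta\|\cdot-v\|$$

majorizes $\varphi\circ\Psi$, with equality at $v$. So $G=\varphi^{-1}\circ F$ is defined and Lipschitz near $v$, and touches $\Psi$ at $v$. Theorem 1.4 gives a nearby point $w$ with $\rho(G,w)\le\epsilon+\theta$.

Since $G$ is Lipschitz, $F-\varphi'(G(w))G$ has Fréchet-derivative zero at $w$. Therefore $\rho(F,w)\le\epsilon+\theta$, and so $c\rho(-p,w-u)\le\epsilon+2\theta$. This contradicts Lemma 1.10.

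Hence $v\in\partial\Omega$. Comparing the values at $v$ and $u$ of the function minimized, we find

$$\Psi(u)\le\varphi(\Psi(v))+cp(v-u)\le\Psi(v)+c\|v-u\|.$$

As $\Omega$ is bounded, (1.14) follows on letting $c\downarrow\kappa\epsilon$. $\square$

**PROOF OF THEOREM 1.3.** The boundary of $\Omega=\{\Psi>0\}$ lies in the closed unit ball, and $\Psi$ vanishes on it. If $V$ were not Asplund, (1.14) at $u=0$ would give $1\le\kappa\epsilon$, contrary to (H\*). So $V$ is Asplund, and Fabian's theorem applies. $\square$

By Lemma 1.10, the conclusion of [6, Theorem 1.2] fails in every space which is not Asplund, for instance in $\ell^1$. The following remarks therefore limit any further weakening of (H\*).

**REMARK 1.12.** On every Banach space, $\Psi(u)=(1-\|u\|)^+$ satisfies $\lambda(\Psi,\cdot)\le1$ everywhere. So the bound $1$ for $\lambda$ is best possible. The best bound for $\sigma$ lies between $1/2$ and $1$; we have not determined it.

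**REMARK 1.13.** Condition (1.6) cannot be dropped. Let $C\subset[0,1]$ be the Cantor set, and let $\chi$ be the Cantor function, extended by $1$ on $[1,\infty)$. On $\ell^1$, the bump $\Psi(u)=1-\chi(\|u\|)$ is locally constant outside $N=\{u\mid\|u\|\in C\}$. This set is null, since it meets every line parallel to the first basis vector in a set of length zero. With other self-similar Cantor sets, $\Psi$ can be made Hölder continuous of any prescribed order less than $1$.

**REMARK 1.14.** "Null" cannot be replaced by "nowhere dense". In the preceding example, take a Cantor set $C$ of positive length $|C|$, and $\chi(t)=|C\cap[0,t]|/|C|$. Then $\Psi$ is Lipschitz, and locally constant on a dense open subset of $\ell^1$.

## 2. Application to convex functions

Theorem 1.4 makes no assumption on the space. It can therefore be applied to a single convex function, even when $V$ is not Asplund.

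**THEOREM 2.1.** *Let $V$ be any Banach space, and let $\Phi:V\to\mathbb R$ be continuous, with $-\Phi$ $(\sigma,0)$-admissible on $V$. Then every continuous convex function $G\le\Phi$ on $V$ is Fréchet-differentiable on a dense $G_\delta$.*

The assumption holds, for example, if $\Phi$ is continuous, has finite Dini derivatives everywhere, and is Fréchet-differentiable outside a null set.

**PROOF.** Write $\partial G$ for the subdifferential of $G$. It has nonempty values, and it is locally bounded, monotone and norm-to-weak\* upper semicontinuous [11]. Let $U_\delta$ be the union of the open sets $U$ with $\operatorname{diam}\partial G(U)\le\delta$. For $u^*\in\partial G(u)$ and $v^*\in\partial G(u+h)$,

$$0\le G(u+h)-G(u)-\langle u^*,h\rangle\le\langle v^*-u^*,h\rangle.$$

So $G$ is Fréchet-differentiable on $\bigcap_nU_{1/n}$, and we need only prove that each $U_\delta$ is dense.

Put $\theta=\delta/8$. Let $B$ be an open ball so small that $G(B)$ and $D=\partial G(B)$ are bounded, and put $p(u)=\sup_{x^*\in D}\langle x^*,u\rangle$. By the subgradient inequality, $G-p$ is bounded below on $V$, and hence so is $\Phi-p$. By Ekeland's principle, there is a point $a$ at which $-p+\theta\|\cdot-a\|$ touches $-\Phi$. Theorem 1.4 then gives a point $w$ with $\sigma(-p,w)\le2\theta$. Thus, for some $r>0$,

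$$p(w+h)+p(w-h)-2p(w)\le6\theta r\qquad\text{for }\|h\|=r.\tag{2.1}$$

Let $T=\{x^*\in V^*\mid\langle x^*,w\rangle>p(w)-\theta r\}$. For $x^*,y^*\in D\cap T$ and $\|h\|=r$, inequality (2.1) yields $\langle x^*-y^*,h\rangle\le8\theta r$. Hence $\operatorname{diam}(D\cap T)\le\delta$.

Choose $b\in B$ such that $\partial G(b)$ meets $T$, and $t>0$ such that $b'=b+tw\in B$. By monotonicity, $\partial G(b')\subset T$. By upper semicontinuity, $\partial G(U)\subset D\cap T$ for some open neighbourhood $U\subset B$ of $b'$. So $B$ meets $U_\delta$. $\square$

## 3. Application to one-sided derivatives

Write

$$\Psi'(u;h)=\lim_{t\downarrow0}\frac{\Psi(u+th)-\Psi(u)}{t}.$$

The function $\Psi$ is *strongly subdifferentiable* at $u$ if this limit exists, is finite, and is uniform for $\|h\|=1$. The limit need not be linear or convex in $h$, so the defects of $\Psi$ at $u$ may be large. The next lemma allows us to confine such points to a null set.

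**LEMMA 3.1.** *Let $V$ be separable, and let $D$ be a countable dense subspace over the rationals. Let $\Psi$ be continuous on $V$, with $\Psi'(u;h)$ existing and finite for all $u$ in a set $\Omega$ and all $h\in V$. Then $\Psi'(u;\cdot)$ is additive on $D$ for all $u\in\Omega$ outside a null set.*

**PROOF.** Take $a,b\in D$ with $b\ne0$, and rationals $\alpha,\beta,\gamma$ and $\eta,\delta>0$ with $|\gamma-\alpha-\beta|>3\eta$. Let $S$ be the closed set of points $u$ such that, for $0<t\le\delta$,

$$\begin{aligned}
|\Psi(u+ta)-\Psi(u)-\alpha t|&\le\eta t,\\
|\Psi(u+tb)-\Psi(u)-\beta t|&\le\eta t,\\
|\Psi(u+ta+tb)-\Psi(u)-\gamma t|&\le\eta t.
\end{aligned}$$

These countably many sets cover the points of $\Omega$ where additivity fails.

Suppose that $u$ and $u+tb$ both lie in $S$, with $0<t\le\delta$. The first inequality at $u+tb$ and the other two at $u$ give $|\gamma-\alpha-\beta|\le3\eta$, which is false. So $S$ meets each line parallel to $b$ in a countable set.

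Enumerate $D\setminus\{0\}$ as $(b_n)$. Let $\mu$ be the image of the product Lebesgue measure on $[0,1]^{\mathbb N}$ under $\xi\mapsto\sum_n2^{-n}\xi_nb_n/\|b_n\|$. It has compact support. By Fubini's theorem, it vanishes on every translate of every $S$. $\square$

**THEOREM 3.2.** *Let $\Psi$ be continuous on a Banach space $V$, with $\Psi(0)=1$ and $\Psi=0$ outside the unit ball, and let $0\le\epsilon<1$. Assume that, at every $u$ with $\Psi(u)>0$, the derivative $\Psi'(u;h)$ exists and is finite for all $h$, and*

$$\liminf_{\|h\|\to0}\frac{\Psi(u+h)-\Psi(u)-\Psi'(u;h)}{\|h\|}\ge-\epsilon.\tag{3.1}$$

*Then $V$ is Asplund, and all the conclusions of Theorem 1.3 hold.*

**PROOF.** The assumptions pass to closed subspaces, and the Asplund property is determined by the separable ones. So we may take $V$ separable. Fix $\epsilon<\epsilon'<1$, and $D$ as in Lemma 3.1.

Let $u$ be a point with $\Psi(u)>0$ at which $\Psi'(u;\cdot)$ is additive on $D$. By (3.1) and continuity, there is $r>0$ such that

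$$\Psi'(u;h)-\epsilon'\|h\|\le\Psi(u+h)-\Psi(u)\le1\qquad\text{for }\|h\|\le r.$$

On $D$, the function $\Psi'(u;\cdot)$ is thus linear over the rationals and bounded above near the origin. Hence it agrees on $D$ with some $u^*\in V^*$. By density and continuity, $\Psi$ satisfies (1.1) with $u^*$ and $\epsilon'$.

By Lemma 3.1, it follows that $\lambda(\Psi,\cdot)\le\epsilon'$ on $\{\Psi>0\}$ outside a null set. Condition (1.6) holds throughout $\{\Psi>0\}$. So $V$ satisfies (H\*). $\square$

Any bump can be normalized as in (H\*) by a translation, a homothety and multiplication by a nonzero scalar. The case $\epsilon=0$ therefore gives:

**COROLLARY 3.3.** *A Banach space which admits a continuous bump, strongly subdifferentiable wherever it does not vanish, is Asplund.*

We record two more cases of Theorem 1.3.

**COROLLARY 3.4.** *Let $\Psi$ be a continuous bump on an infinite-dimensional Banach space $V$. Then $V$ is Asplund if either of the following holds.*

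(a) *$\Psi$ is Gâteaux-differentiable everywhere, and Fréchet-differentiable outside a null set.*

(b) *$\Psi$ is Fréchet-differentiable outside a countable union of closed affine hyperplanes and compact sets.*

**PROOF.** In case (a), condition (1.6) holds everywhere, so (H\*) is satisfied.

In case (b), each of the exceptional sets is weakly closed and equal to its own boundary, so we need only check that their union is null. The linear span of the compact sets is $\sigma$-compact, hence meager. By Baire's theorem, some vector $b$ lies outside this span and is parallel to none of the hyperplanes. Each line parallel to $b$ meets the union in a countable set. Normalized length on the segment $[0,b]$ shows that the union is null. $\square$

It remains to compare these results with earlier work. The closest weakening of (H) known to us is that of Ives [9], who proved that a continuous symmetrically Fréchet-subdifferentiable bump makes $V$ Asplund. There, as in [6], the smoothness condition allows no exceptional points where the bump is nonzero. Theorem 1.3 allows a null set of them, and a fixed positive defect elsewhere. For norms, Corollary 3.3 is a known theorem; see Godefroy, Montesinos and Zizler [8]. It is recovered by taking $\Psi=(1-\|\cdot\|)^+$. We know of no published proof for bumps.

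Maximum principles for everywhere differentiable functions go back to Bonic and Frampton [1] and Leach and Whitfield [10]. Smooth majorants were used by Tang [13], [14] to obtain generic differentiability of a single convex function. The last paragraph of the proof of Theorem 2.1 is Kenderov's monotonicity argument (see [11]).

Several tools in §1 are also borrowed. The use of Ekeland's principle against a bump is from [6]. Test functions and the doubling of variables come from the theory of viscosity solutions [3]. Lipschitz envelopes and smoothing by averaging are classical. The Baire argument follows the pattern of the monotonicity theorems and of Denjoy integration on the real line [12], where a condition almost everywhere is likewise paired with a finiteness condition off a countable set.
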